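# The Shape of Learnable Voting Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting tree consists of a shape, which schedules pairwise elections, and an assignment of alternatives to its leaves. We ask which shapes allow the rule to be learned from the winners of uniformly random tournaments. For every family of shapes and every fixed accuracy $\epsilon\le 1/250$, the number of examples needed with $m$ alternatives is $O(1)$, $\Theta(\log m)$, or $\Theta(2^{\binom m2})$. Two elementary parameters of the shapes determine which case occurs. In the first two cases learning takes polynomial time, however large the trees are. We also show that, under a standard cryptographic assumption, polynomial-size trees of any sufficiently thick shape, including balanced trees, cannot be learned in polynomial time.

**keywords:** Computational social choice, Computational learning theory, Voting trees, Random tournaments

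## 1 Introduction

Committees and sports leagues often reduce a choice among many alternatives to a series of choices between two. The pairwise outcomes form a *tournament* $T$ on the set $A$ of $m$ alternatives. We write $aTb$ if $a$ beats $b$.

**Voting Trees.** A *voting tree* is a binary tree whose leaves carry alternatives, possibly with repetitions. Given $T$, every internal node takes the value of the winner between its children, and the value of the root is elected. Erasing the labels leaves the *shape* of the tree. In a *caterpillar*, an incumbent faces a sequence of challengers, one at a time. In a *balanced* tree, all leaves have the same depth.

**Motivation and Setting.** Procaccia, Zohar, Peleg and Rosenschein [11] proposed learning a designer's voting tree from examples. Their analysis is based on size: arbitrary trees need exponentially many examples, while trees of polynomial size need polynomially many.

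They also report an experiment that size does not explain. On random tournaments, a SAT solver fitted caterpillars much faster than balanced trees with the same number of leaves. They surmised that the practical difficulty of fitting depends on the shape.

This suggests a more basic question: *for which shapes do a few random elections determine the rule at all?* We answer it for every family of shapes.

**Our results.** Let $c(S)$ be the number of *cherries* of a shape $S$, that is, of nodes whose two children are leaves. Let the *thickness* $h(S)$ be the largest $h$ such that $S$ has $h$ disjoint subtrees with at least $h$ leaves each. Note that $h(S)\le\max\{1,c(S)\}$. For a nonempty family $\mathcal F$ of shapes, let $s_{\mathcal F}(m,\epsilon)$ be the number of uniformly random tournaments needed to learn the trees with these shapes to error $\epsilon$.

**Theorem 4.5.** *Fix $\mathcal F$ and $0<\epsilon\le1/250$. As $m\to\infty$,*

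$$
s_{\mathcal F}(m,\epsilon)=\begin{cases}
O(1)&\text{if $c$ is bounded on $\mathcal F$,}\\
\Theta(\log m)&\text{if $c$ is unbounded and $h$ is bounded,}\\
\Theta\big(2^{\binom m2}\big)&\text{if $h$ is unbounded.}
\end{cases}
$$

Caterpillars belong to the first case. If each challenger must win one qualifying match, we are in the second. If each challenger is selected by a caterpillar of its own, we are in the third, where no learner improves on memorization by more than a constant factor.

We then consider efficiency. For every infinite family in the first case, the dependence on the accuracy is $2^{\Theta(\log^2(1/\epsilon))}$ (Theorem 5.2). For small trees, thickness is a computational obstacle.

**Theorem 5.3.** *Assume that pseudorandom functions exist in $\mathrm{NC}^1$. There is an absolute constant $\epsilon_1>0$ such that, for every sequence of shapes $S_m$ with $m^{O(1)}$ leaves and thickness $m^{\Omega(1)}$, no polynomial-time algorithm learns the trees of shape $S_m$ to error $\epsilon_1$. This holds even if the algorithm may query tournaments of its choice and output an arbitrary circuit.*

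**Related Work.** The exponential lower bound in [11] shatters $2^{m/2-1}$ specially constructed tournaments. The NP-hardness result there concerns completing a partially labeled tree on worst-case examples. Neither addresses learning under the uniform distribution. Caragiannis and Fehrs [2] later extended this line of work to multiwinner rules.

Horan [5], building on Srivastava and Trick [13], characterized the rules that voting trees can implement. For the family of *all* shapes, we regard the rate $2^{\binom m2}$ as implicit in that work. Our contribution is to identify exactly which families attain this rate, and to determine the rate of all other families.

Iglesias, Ince and Loh [7] showed that voting trees can perform arithmetic on a three-cycle. We also compute on a three-cycle, and Theorem 3.6 uses a version of their gadget that matches one alternative against many. Fischer et al. [4] analyzed randomized caterpillars through Markov chains.

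Our merging argument is in the spirit of coupling from the past [12]. Our use of words to move alternatives resembles Howie's generation of transformation semigroups [6]. Theorem 5.3 uses Barrington's theorem [1] and the cryptographic approach of Kearns and Valiant [8] and Kharitonov [9].

**Structure of the Paper.** Section 2 contains notation and general lemmas. Sections 3 and 4 treat bounded and unbounded thickness, respectively. Section 5 concerns efficiency, and Section 6 discusses limitations.

## 2 Preliminaries

Let $A=\{x_1,\dots,x_m\}$ and $Y_j=\{x_1,\dots,x_j\}$. We give $x_1,x_2,x_3$ the names $0,1,2$, and identify bits with the alternatives $0$ and $1$. The restriction of $T$ to $J\subseteq A$ is $T[J]$. Unless stated otherwise, probabilities refer to a uniformly random $T$. Logarithms are binary.

The winner between $a$ and $b$ is denoted $a\cdot b$, with $a\cdot a=a$. Products are evaluated from left to right. A word $w=w_1\cdots w_l$ over $A$ thus acts on alternatives by $a\cdot w=a\cdot w_1\cdots w_l$. As a function of $T$, this expression is a caterpillar.

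**Definition 2.1.** A *shape* is a rooted tree in which every internal node has two children. A *subtree* is a node together with all its descendants. The *side subtrees* of a path descending from the root are those rooted at siblings of its nodes. A shape *hosts* a rule if some labeling of the shape agrees with the rule on every tournament.

A subtree whose leaves all have the same label acts as a single leaf. Moreover, $x\cdot a\cdot a=x\cdot a$. Hence a shape of height at least $l-1$ hosts every caterpillar with at most $l$ leaves.

**Definition 2.2.** The error of a hypothesis $f'$ for a target $f$ is $\Pr[f'(T)\ne f(T)]$. We let $s_{\mathcal F}(m,\epsilon)$ be the least number of independent examples $(T,f(T))$ from which some learner achieves error at most $\epsilon$ with probability at least $2/3$, for every $f$ hosted by a member of $\mathcal F$. The learner may be randomized and may output any function.

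Our learners will not need to know the target's shape. Each lower bound will use a single shape for each $m$ and $\epsilon$, so it holds even when the shape is known.

**Lemma 2.3.** *Suppose that $N\ge1$ disjoint subtrees of a shape are marked. There is a path from the root to the root of a marked subtree with the following property. If $n_1\ge n_2\ge\cdots$ are the numbers of marked subtrees in its side subtrees, padded with zeros, then*

$$N\le2^t\Big(1+\sum_{i>t}n_i\Big)\qquad\text{for all }t\ge0.$$

*In particular, at least $\log N$ side subtrees contain a marked subtree.*

*Proof.* Always descend to a child containing at least as many marked subtrees as its sibling. On the way back up, the count starts at one. Each of the $t$ heaviest side subtrees at most doubles it, and every other side subtree adds its own $n_i$. □

The next lemma is the usual consequence of Hoeffding's inequality and a union bound.

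**Lemma 2.4.** *Suppose that a finite class $\mathcal H$ contains a hypothesis of error at most $\epsilon/2$. With probability at least $0.9$, a member of $\mathcal H$ making the fewest mistakes on $O(\epsilon^{-2}\log(2|\mathcal H|))$ examples has error at most $\epsilon$.*

**Lemma 2.5.** *Let a set $E$ of tournaments be partitioned into $N$ cells of equal size. Suppose that every assignment $\phi$ of bits to the cells is realized on $E$ by some target $f_\phi$. Suppose also that $f_\phi(T)\in L(T)$ for all $\phi$ and $T$, where $\mathbb E|L(T)|\le\lambda$. If $s$ examples suffice to learn these targets to error $\epsilon\le\frac49\Pr[E]$, then $\lambda^se^{-N/162}\ge2/3$.*

*Proof.* Choose $\phi$ uniformly. The conditional errors of a fixed hypothesis on the cells are independent, lie in $[0,1]$, and have mean at least $1/2$. By Hoeffding's inequality, their average is at most $4/9$ with probability at most $e^{-N/162}$.

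Once the learner's coins and the sampled tournaments $T_1,\dots,T_s$ are fixed, it has at most $\prod_i|L(T_i)|$ possible outputs. Take a union bound over these outputs, and then take expectations. □

## 3 Learnability of Thin Voting Trees

### 3.1 Upper Bounds

In this subsection we establish the following result.

**Theorem 3.1.** *Let $0<\epsilon\le1/2$.*

1. *If $h$ is bounded on $\mathcal F$, then for fixed $\epsilon$ we have $s_{\mathcal F}(m,\epsilon)=O(\log m)$.*
2. *If $c$ is bounded on $\mathcal F$, then $s_{\mathcal F}(m,\epsilon)\le2^{O(\log^2(1/\epsilon))}$ for all $m$.*

*The implied constants depend on $\mathcal F$. For fixed $\epsilon$, both learners run in time polynomial in $m$.*

Fix integers $b,c\ge1$. Call a node, or its subtree, *large* if the subtree has more than $b$ leaves, and *small* otherwise. A tree is *$(b,c)$-thin* if it has at most $c$ disjoint large subtrees. This property passes to subtrees. A tree of thickness at most $h$ is $(h,h)$-thin, and a tree with at most $c$ cherries is $(1,c)$-thin.

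A *fork* is a node with two large children. A thin tree has at most $c-1$ forks, and its other large nodes form fewer than $2c$ vertical paths, which we call *chains*. The *twigs* of a chain are the subtrees rooted at small children of its nodes, listed from bottom to top as $t_1,\dots,t_L$.

The *output* of a chain is the value of its top node. It equals $x\cdot t_1\cdots t_L$, where $x$ is the value of the fork below the chain, or the value of $t_1$ if there is no such fork. If the root is small, we treat the whole tree as the only twig of a single chain.

Rank the distinct labels in the twigs of a chain by the last twig in which they appear. The latest label has rank one, and ties are broken arbitrarily. By tracing the winner down to a leaf, we see that

> $(*)$ the winner is the output of a chain in which it appears as a label.

Put $\rho=(1-2^{-b-1})^{1/b}<1$. We first show that a chain forgets its input.

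**Lemma 3.2.** *Fix $x,y\in A$. Let $t_1,\dots,t_L$ be voting trees with at most $b$ leaves each, which together have at least $j$ distinct labels outside $\{x,y\}$. Then*

$$\Pr[x\cdot t_1\cdots t_L\ne y\cdot t_1\cdots t_L]\le\rho^j.$$

*Proof.* Let $B_i$ consist of $x$, $y$ and the labels of $t_1,\dots,t_i$. For at least $j/b$ indices $i$, there is some $z\in B_i\setminus B_{i-1}$.

At such an index, condition on $T[B_{i-1}]$. This determines the current values of both products and reveals no edge at $z$. With conditional probability at least $2^{-b-1}$, the alternative $z$ beats both current values and every other label of $t_i$. Both products then equal $z$, and they remain equal afterwards. □

**Lemma 3.3.** *There is $M=M(b,c)$ such that every $(b,c)$-thin tree $f$ satisfies $\sum_x\sqrt{\Pr[f=x]}\le M$.*

*Proof.* Let $x$ have rank $i>b+1$ in some chain. The twigs after its last appearance have at least $i-b$ labels. Let $y$ be one of them.

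If $x$ is the output of the chain, then these twigs send $x$ to itself. They cannot send $y$ to $x$. By Lemma 3.2, $x$ is therefore the output with probability at most $\rho^{i-b-1}$. This bound is trivial for $i\le b+1$. By $(*)$ and the subadditivity of the square root, we may take $M=2c\sum_{i\ge1}\rho^{(i-b-1)/2}$. □

**Lemma 3.4.** *For every $(b,c)$-thin tree $f$, there is a voting tree $f'$ with $O_{b,c}(\log(1/\epsilon))$ distinct labels such that $\Pr[f\ne f']\le\epsilon/2$.*

*Proof.* Fix an integer $r\ge2$. In each chain, consider the shortest top portion whose twigs have at least $r$ distinct labels. If this portion exists and its lowest node has a large child $v$, replace the subtree at $v$ by a leaf. Give that leaf a label $a$ from the twigs of the portion. Call the resulting tree $f'$. Every chain retains fewer than $r+2b$ labels, so $f'$ has at most $2c(r+2b)$ labels.

Consider one replacement. Let $X$ be the value of $v$ in $f$, and let $\tau$ be the sequence of twigs in the retained portion. Lemmas 3.2 and 3.3 give

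$$
\Pr[X\cdot\tau\ne a\cdot\tau]\le\sum_x\min\{\Pr[X=x],\rho^{r-2}\}\le M\rho^{(r-2)/2}.
$$

This estimate does not require $X$ to be independent of the twigs.

If $X\cdot\tau=a\cdot\tau$ at every replacement, induction from the bottom shows that $f=f'$. It suffices to choose $r$ so that $2cM\rho^{(r-2)/2}\le\epsilon/2$. □

The learner still has to find the labels of $f'$. When $b=1$, they reveal themselves by winning.

**Lemma 3.5.** *Let $f$ be $(1,c)$-thin, and let $J$ be the set of labels of the tree $f'$ constructed above. Every $x\in J$ satisfies $\Pr[f=x]\ge2^{-|J|-O_c(1)}$.*

*Proof.* Some leaf of $f$ that survives in $f'$ is labeled $x$. Consider the side subtrees in $f$ of the path to this leaf. Those that are leaves have labels in $J$. There are at most $c$ others, and together they have fewer than $2c^2$ chains.

Let $l=\lceil\log(16c^2)\rceil$. Let $W$ consist of $J$ and the labels of rank at most $l$ in these chains. Condition on the event that $x$ beats every other member of $W$. This event has probability $2^{1-|W|}$.

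If $x$ does not win, some side subtree has a value $y\notin W$. By $(*)$, $y$ is the output of a chain in which it has rank $i>l$. Since twigs are now leaves, $y$ must beat all $i-1$ labels of smaller rank. At least $i-2$ of these differ from $x$, so the corresponding edges are unaffected by the conditioning. The conditional probability that $x$ does not win is thus at most

$$2c^2\sum_{i>l}2^{2-i}\le\frac12.$$

Hence $\Pr[f=x]\ge2^{-|W|}$, and $|W|\le|J|+2c^2l$. □

*Proof of Theorem 3.1.* Let $k=O(\log(1/\epsilon))$ be the bound from Lemma 3.4. Let $\mathcal H_J$ be the class of functions of $T[J]$ with values in $J$. Its size is at most $|J|^{2^{|J|^2}}$. A member making the fewest mistakes can be found by a plurality vote among the examples sharing each restriction $T[J]$.

For part 1, apply Lemma 2.4 to $\bigcup_{|J|\le k}\mathcal H_J$. There are at most $(m+1)^k$ sets $J$, which gives both the sample bound and the time bound.

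For part 2, let $\theta=2^{-k-O_c(1)}$ be the bound from Lemma 3.5. Draw $s_1=\lceil\theta^{-1}\ln(10k)\rceil$ examples, and let $\hat J$ be their set of winners. With probability at least $0.9$, it contains every label of $f'$.

Put $l'=\lceil\log(40cs_1)\rceil$. By $(*)$, the probability that a winner has rank at most $l'$ in no chain is at most $2c\sum_{i>l'}2^{1-i}\le1/(10s_1)$. So with probability at least $0.9$ we also have $|\hat J|\le2cl'=O(\log(1/\epsilon))$. The learner gives up if this inequality fails.

Otherwise, it applies Lemma 2.4 to $\mathcal H_{\hat J}$ with fresh examples. The overall success probability is at least $0.7$. □

### 3.2 A Lower Bound for Trees with Many Cherries

With many cherries, an alternative can influence the outcome while almost never winning. Identifying it takes logarithmically many examples.

**Theorem 3.6.** *If $c$ is unbounded on $\mathcal F$ and $\epsilon<1/16$, then $s_{\mathcal F}(m,\epsilon)=\Omega(\log m)$.*

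*Proof.* Let $L=\lfloor m/2\rfloor$, and partition $A$ into $Z=\{z_1,\dots,z_L\}$ and $X$. Apply Lemma 2.3 with the cherries marked. Some shape in $\mathcal F$ has a path with $L$ side subtrees that are not leaves.

For $x\in X$, define $f_x$ as follows. The $i$-th of these subtrees from the top is labeled so as to compute $x\cdot z_i$. All other leaves are labeled $x$.

Let $x'\in X\setminus\{x\}$. The value that reaches the topmost of these subtrees from below does not depend on the edges at $z_1$. With probability at least $1/8$, the alternative $z_1$ beats this value, beats $x$, and loses to $x'$. In that case $f_x=z_1\ne f_{x'}$. A hypothesis of error less than $1/16$ therefore identifies $x$.

Now choose $x$ uniformly. If $z_i$ wins, then no $z_j$ with $j<i$ beats both $x$ and $z_i$. Thus $z_i$ wins with probability at most $(3/4)^{i-1}$. The alternative $x$ wins only if it beats all of $Z$, which has probability $2^{-L}$. The entropy of the winner is therefore $O(1)$.

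The tournaments themselves are independent of $x$, so $s$ examples have mutual information $O(s)$ with $x$. Fano's inequality requires this to be at least $\frac23\log|X|-1$. □

## 4 Learnability of Thick Voting Trees

We next show that unbounded thickness forces the largest possible rate.

**Theorem 4.1.** *If $h$ is unbounded on $\mathcal F$ and $\epsilon\le1/250$, then $s_{\mathcal F}(m,\epsilon)=\Omega(2^{\binom m2})$.*

For each tournament $T$ in a set of constant density, we construct two caterpillars that disagree on $T$ and nowhere else in the set. A thick tree can add the values of such caterpillars modulo two.

### 4.1 Walks on Triangles

A *triangle* is a directed three-cycle. A *walk* is a sequence of triangles in which consecutive members share at least two vertices.

An alternative *splits* a set not containing it if it beats some member of the set and loses to another. If $y$ splits a triangle, then $y$ forms a triangle with two of its vertices. Indeed, going around the cycle we find $p,q$ with $yTq$, $qTp$ and $pTy$.

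**Lemma 4.2.** *Let $\Delta_1,\dots,\Delta_t$ be a walk in $T$. Let $a\ne b$ lie in $\Delta_1$, and let $a'\ne b'$ lie in $\Delta_t$. There is a word $w$ of length at most $12t$, whose set of letters is $\bigcup_i\Delta_i$, such that:*

1. *In $T$, we have $a\cdot w=a'$ and $b\cdot w=b'$.*
2. *If a tournament $H$ agrees with $T$ on $\{a,b\}$, and $a\cdot w\ne b\cdot w$ in $H$, then $H$ agrees with $T$ on every $\Delta_i$.*

*Proof.* By concatenation through shared pairs, it suffices to treat $t=1$. Write $\{a,b\}=\{p,q\}$ with $qTp$, and let $y$ be the third vertex. The letters of $(yqp)^2$ act as follows:

$$(p,q)\to(p,y)\to(q,y)\to(q,p)\to(y,p)\to(y,q)\to(p,q).$$

All six ordered pairs occur. Let $w$ be $(yqp)^2$ followed by the appropriate prefix of $(yqp)^2$.

Now let $H$ agree with $T$ on $\{p,q\}$. If $qHy$, the initial letters $yq$ send both $p$ and $q$ to $q$. If $yHq$ and $yHp$, the first letter sends both to $y$. In the only remaining case, $H$ agrees with $T$ on the triangle. □

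Call a tournament *$k$-rich* if, for all disjoint sets $P,Q$ with $|P|+|Q|\le k$, some vertex outside $P\cup Q$ beats all of $P$ and loses to all of $Q$. For fixed $k$, a random tournament is $k$-rich with probability $1-o(1)$, by the union bound of Erdős [3].

**Lemma 4.3.** *For any two pairs in a $4$-rich tournament, there is a walk of at most eight triangles whose first triangle contains the first pair and whose last triangle contains the second.*

*Proof.* Suppose that the pairs $\{a,b\}$ and $\{a',b'\}$ are disjoint, with $bTa$ and $b'Ta'$. Choose $y$ beating $b,b'$ and losing to $a,a'$. Then choose $z$ beating $a,a'$ and losing to $y$. The walk is

$$\{a,b,y\},\quad\{a,y,z\},\quad\{a',y,z\},\quad\{a',b',y\}.$$

If the pairs intersect, pass through a third pair disjoint from both. □

### 4.2 The Lower Bound

Put $d=x_m$. Let $E$ be the set of tournaments $T$ such that:

1. $1T0$, $2T1$ and $0T2$, and $d$ loses to $0$, $1$ and $2$.
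2. $x_j$ splits $Y_{j-1}$ for every $4\le j\le m$.
3. $T$ is $4$-rich.

Condition 1 and the instances of condition 2 with $j<m$ involve disjoint sets of edges. The remaining requirements fail with probability $o(1)$. For large $m$, therefore,

$$\Pr[E]\ge\frac1{64}\prod_{i\ge2}(1-2^{-i})-o(1)>0.009.$$

Under condition 1, the word $210$ exchanges $0$ and $1$, and sends $2$ to $0$. For $j\ge4$, call $x_j$ a *record* of a tournament if it beats all of $Y_{j-1}$. Members of $E$ have no records.

**Lemma 4.4.** *For every $T\in E$, there are caterpillars $p_T,q_T$ with the following properties. On any tournament, each returns $0$, $1$, $2$ or a record. On $E$, they take values in $\{0,1\}$ and disagree exactly at $T$.*

*Proof.* We claim that, for $j\ge3$, the triangles reachable from $\{0,1,2\}$ by walks in $T[Y_j]$ cover $Y_j$. Suppose this holds for $j-1$. Since $x_j$ splits $Y_{j-1}$ and consecutive triangles overlap, $x_j$ splits one of the reachable triangles. It forms a triangle with two vertices of that triangle, which proves the claim.

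For each $j\ge4$, apply Lemma 4.2 to a walk in $T[Y_j]$ that reaches $x_j$ and returns. This gives a word $\pi_j$ over $Y_j$ that contains $x_j$ and fixes $0$ and $1$ in $T$.

By Lemma 4.3, there is also a walk that starts and ends at $\{0,1,2\}$ and covers every pair of alternatives. Lemma 4.2 gives a word $\tau$ that fixes $0$ and $1$ in $T$, but satisfies $0\cdot\tau=1\cdot\tau$ in every other member of $E$. Set

$$w=\tau\,\pi_m\pi_{m-1}\cdots\pi_4\,(210)^2,\qquad p_T=0\cdot w,\qquad q_T=1\cdot w.$$

These caterpillars disagree at $T$ and nowhere else in $E$.

After $\pi_j$, the letter $x_j$ never appears again, while every member of $Y_{j-1}$ appears by the end of the first copy of $210$. So in any tournament, the value at that point is $0$, $1$, $2$ or a record. The second copy preserves this property. On $E$ there are no records, and the second copy moves the value into $\{0,1\}$. □

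*Proof of Theorem 4.1.* Let $\phi:E\to\{0,1\}$ be arbitrary. On $E$ we have

$$\phi=\bigoplus_{T:\,\phi(T)=1}(p_T\oplus q_T).$$

Let $p$ be one of these caterpillars, and challenge an incumbent in $\{0,1\}$ successively with $p\cdot2$, $p$ and $0$. If $p=0$, the challengers are $0,0,0$, which leave the incumbent unchanged. If $p=1$, they are $2,1,0$, which flip it. Starting from $0$, at most $6|E|$ challenges thus compute $\phi$, and each challenger is a caterpillar.

By Lemma 2.3, a shape of thickness $h$ has a path with at least $\log h$ side subtrees of height at least $\log h$. Choose a shape in $\mathcal F$ with $h$ sufficiently large in terms of $m$. Label the subtree at the bottom of the path by $0$, and let the tall side subtrees host the challengers in order. Label all unused side subtrees by $d$, which has no effect on $E$. The resulting tree $f_\phi$ agrees with $\phi$ on $E$.

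On any tournament, $f_\phi$ returns $0$, $1$, $2$, $d$ or a record. The expected number of such alternatives is at most $4+\sum_{j\ge4}2^{1-j}<5$. Since $\frac49\cdot0.009=1/250$, Lemma 2.5 applies with singleton cells and gives $s=\Omega(|E|)$. □

**Theorem 4.5.** *For fixed $\mathcal F$ and $0<\epsilon\le1/250$, the quantity $s_{\mathcal F}(m,\epsilon)$ is $O(1)$ if $c$ is bounded, $\Theta(\log m)$ if $c$ is unbounded and $h$ is bounded, and $\Theta(2^{\binom m2})$ if $h$ is unbounded.*

*Proof.* By Theorems 3.1, 3.6 and 4.1, only the last upper bound remains. After $\lceil2^{\binom m2}\ln(3/\epsilon)\rceil$ examples, the expected fraction of unseen tournaments is at most $\epsilon/3$. Memorization succeeds by Markov's inequality. □

## 5 On Efficient Learning

### 5.1 Dependence on the Accuracy

Both results of this section use a fixed tournament in which the incumbent serves as a finite memory. Let $Q$ be a set of $120$ elements.

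**Lemma 5.1.** *There is a tournament on a set $R\supseteq Q$ in which every map $\psi:Q\to Q$ is induced by a word $w_\psi$ of length $360$.*

*Proof.* Take three layers: $Q$, $Q\times Q$, and a copy $\{\bar q:q\in Q\}$ of $Q$. Make each layer transitive, and orient the other edges as follows.

- $(p,q)$ beats $p$ and loses to the rest of the first layer.
- $\bar q$ beats the pairs with second coordinate $q$ and loses to the rest of the second layer.
- $q$ beats $\bar q$ and loses to the rest of the third layer.

The word $w_\psi$ lists the pairs $(p,\psi(p))$, then the third layer, and then the first layer. Each group is listed from strongest to weakest. An incumbent $p$ is replaced exactly three times: by $(p,\psi(p))$, by $\overline{\psi(p)}$, and by $\psi(p)$. □

We name the alternatives so that $0,1\in Q$ and $1$ beats $0$.

**Theorem 5.2.** *If $\mathcal F$ is infinite and $c$ is bounded on $\mathcal F$, then $\sup_m s_{\mathcal F}(m,\epsilon)=2^{\Theta(\log^2(1/\epsilon))}$ as $\epsilon\to0$.*

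*Proof.* The upper bound is Theorem 3.1. An infinite family has unbounded height, so it suffices to prove the lower bound for caterpillars.

Choose $q_1,\dots,q_5\in Q$ in decreasing order of strength. Let $U,V$ be disjoint sets of $k$ alternatives outside $R$. Let $D$ be the event that:

- $T[R]$ is the tournament of Lemma 5.1;
- within $R$, each member of $U$ beats exactly $q_5$;
- within $R$, each member of $V$ beats exactly $q_3$.

This event has probability $2^{-\Theta(k)}$ and leaves the $k^2$ edges between $U$ and $V$ free. On $D$, for $u\in U$ and $v\in V$, the word $u\,v\,q_3\,q_4$ fixes $q_1$ and $q_2$. It sends $q_5$ to $q_3$ if $uTv$, and to $q_4$ otherwise.

A caterpillar can now evaluate any disjunctive normal form in the free edges. State $q_1$ means that some term has been satisfied. Otherwise, $q_5$ means that the current term has not failed, and $q_2$ means that it has. Start at $q_5$ and proceed as follows, using Lemma 5.1 for the maps.

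- Test each literal with the word above. Then map $q_3$ and $q_4$ to $q_5$ or $q_2$ as appropriate, fixing $q_1$ and $q_2$.
- After each term, map $q_5$ to $q_1$ and $q_2$ to $q_5$, fixing $q_1$.
- At the end, map $q_1$ to $1$ and $q_5$ to $0$.

Take the largest $k$ with $\epsilon\le\frac49\Pr[D]$, so that $k=\Theta(\log(1/\epsilon))$. Lemma 2.5, with $N=2^{k^2}$ and $\lambda=|R|+2k$, gives $s=\Omega(2^{k^2}/\log k)$. □

### 5.2 Computational Complexity

By *pseudorandom functions in $\mathrm{NC}^1$* we mean functions $F_K:\{0,1\}^r\to\{0,1\}$, with a random key $K$ of $r^{O(1)}$ bits, that have two properties:

- The map $(K,e)\mapsto F_K(e)$ has Boolean formulas of fan-in two and depth $O(\log r)$.
- Polynomial-size oracle circuits distinguish $F_K$ from a uniformly random function only with advantage $o(1)$.

Naor and Reingold [10] construct such functions, with suitably encoded keys, from the decisional Diffie–Hellman assumption.

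**Theorem 5.3.** *Assume that such functions exist. There is an absolute constant $\epsilon_1>0$ such that, for every sequence of shapes $S_m$ with $m^{O(1)}$ leaves and thickness $m^{\Omega(1)}$, no polynomial-time algorithm learns the trees of shape $S_m$ to error $\epsilon_1$. This holds even with chosen queries and arbitrary circuits as hypotheses.*

We need three lemmas. The first prevents unsuitable tournaments from leaking the key. The second fits a computation into a prescribed shape, and the third reads the tournament through short caterpillars.

Add to $R$ a vertex $\bot$ that loses to all of $R$. Extend the result to a $5$-rich tournament $G^*$; a sufficiently large random extension will do. Name its vertex set $G=Y_g$, in such a way that $\{0,1,2\}$ is a triangle. The number $g$ is an absolute constant.

**Lemma 5.4.** *There is a word $\omega$ whose set of letters is $G$, with the following properties. In $G^*$, it fixes $0$ and $1$ and maps $G$ into $\{0,1\}$. In every other tournament on $G$, it induces a constant map on $G$.*

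*Proof.* Take a walk $\Delta_1=\{0,1,2\},\Delta_2,\dots,\Delta_t$ in $G^*$ covering all pairs, and put $Z_i=\Delta_1\cup\dots\cup\Delta_i$. Apply Lemma 4.2 to the walk $\Delta_1,\dots,\Delta_i,\dots,\Delta_1$ to obtain a word $\tau_i$ that fixes $0$ and $1$ and has letter set $Z_i$. In particular, $\tau_1=(210)^2$. Define

$$\omega=\tau_t^2\,\tau_{t-1}^2\cdots\tau_1^2\,\tau_t.$$

Suppose that $\omega$ is not constant in a tournament $H$ on $G$. We claim that after the first copy of $\tau_i$, the image of $G$ lies in $Z_i$. This is clear for $i=t$, and the step from $i$ to $i-1$ is clear if $Z_i=Z_{i-1}$.

Otherwise $Z_i=Z_{i-1}\cup\{y\}$. If $y$ beat all of $Z_{i-1}$ in $H$, the second copy of $\tau_i$ would send the whole image to $y$. Hence $y$ loses to some letter of $\tau_{i-1}$, and the claim follows.

If $H$ differs from $G^*$ on $\{0,1,2\}$, then that triple is transitive or oppositely oriented. In either case $210$ is constant on it. So $H$ agrees with $G^*$ there, and the image after $\tau_1^2$ is exactly $\{0,1\}$. The final $\tau_t$ keeps these two values distinct, so Lemma 4.2 gives $H=G^*$.

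In $G^*$ itself, every factor fixes $0$ and $1$. Thus $\omega$ is not constant, and the same argument shows that its image is $\{0,1\}$. □

Identify $Q$ with the symmetric group on five points. A *program* of length $n$ is a sequence of $n$ instructions, each of which chooses between two group elements according to one input bit. It accepts if the product of the chosen elements lies in a specified subset of $Q$. Barrington's theorem [1] states that every formula of depth $D$ has an equivalent program of length at most $4^D$.

A *scheme* is a voting tree whose leaves are variables or members of $G$. It *computes* a Boolean function if it returns that function's value in $G^*$ whenever its variables take values in $\{0,1\}$. Put $C_0=\max\{96,|\omega|\}$.

**Lemma 5.5.** *There is an absolute constant $\beta$ with the following property. Suppose that $S$ has $N\ge1$ disjoint subtrees of height at least $l+C_0+2$. Let $\phi$ have a program of length at most $N^{1/\beta}$, and let $w$ be a word over $G$ of length at most $C_0$. Then some scheme $\Psi$ computes $\phi$, and $S$ hosts $\Psi\cdot w$ whenever the variables are replaced by caterpillars with at most $l$ leaves.*

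*Proof.* Let $C=2\cdot120\cdot360+360+C_0$, and choose $\beta$ so large that

$$2^{2C}\Big(2^{-\beta}+C\sum_{j\ge2}j^{-\beta}\Big)<1.$$

We use induction on $N$. If $N<2^\beta$, then $\phi$ is a constant, a variable, or a negated variable. Negation is performed by the word $210$. The required rule is then a caterpillar with at most $l+C_0+3$ leaves, which $S$ hosts.

Let $N\ge2^\beta$. Mark the $N$ subtrees and take the path of Lemma 2.3. There is some $j\ge2$ with $n_{Cj}\ge Nj^{-\beta}$. Otherwise that lemma, with $t=2C$, would give

$$N\le2^{2C}\Big(1+CN\sum_{j\ge2}j^{-\beta}\Big)<N.$$

Select the $Cj$ heaviest side subtrees. Each contains fewer than $N$ marked subtrees. Split the program into $2j$ consecutive blocks, possibly empty, each of length at most

$$\lceil N^{1/\beta}/(2j)\rceil\le\max\{1,N^{1/\beta}/j\}\le n_{Cj}^{1/\beta}.$$

The induction hypothesis therefore applies, in every selected subtree, to the indicator that a given block has a given product $q\in Q$. For any $a\in R$, Lemmas 4.2 and 4.3 supply a word of length at most $96$ that sends $(0,1)$ to $(\bot,a)$ in $G^*$. A selected subtree can thus return $a$ if the block has product $q$, and $\bot$ otherwise.

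Label the subtree at the bottom of the path by the identity of $Q$, and process the blocks in order. For each block and each $q\in Q$, take the word from Lemma 5.1 for right multiplication by $q$. Use the next $360$ selected subtrees to supply its letters if the block has product $q$, and to supply $\bot$ otherwise. Label the unselected side subtrees passed on the way by $\bot$.

After the last block, the incumbent is the product of the whole program, and at least $360+C_0$ side subtrees remain. Label them with the letters of $w_\psi w$, where $\psi:Q\to\{0,1\}$ is the indicator of the accepting set. Repeat the last letter as often as necessary. □

**Lemma 5.6.** *Let $\gamma=2^{-\binom g2-1}$. For large $m$, there are a set $E'$ of tournaments and a set $\Sigma$ of words with the following properties.*

1. *Membership in $E'$ is decidable in polynomial time, and $\Pr[E']\ge\gamma$.*
2. *$\Sigma$ consists of $m^{O(1)}$ words of length $O(\log m)$, each ending in $\omega^2$.*
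3. *If $T\in E'$, then $T[G]=G^*$ and $u\cdot\sigma\in G$ for all $u\in A$ and $\sigma\in\Sigma$.*
4. *If $T\in E'$ and $u\ne v$, then $uTv$ if and only if some $\sigma\in\Sigma$ has $u\cdot v\cdot\sigma=1$ and $v\cdot\sigma=0$.*

*Proof.* Let $\kappa=\lceil2\log m\rceil$. For $g<j\le\kappa$, a *helper* of $x_j$ is an alternative $z\in Y_{j-1}$ such that $\{0,1,z\}$ is a triangle and $x_j$ splits $\{0,z\}$. When a helper exists, let $\nu_j$ be the least $\nu\ge0$ for which $Y_{g+\nu}$ contains one. Define $E'$ by three conditions:

- $T[G]=G^*$.
- Every $x_j$ with $g<j\le\kappa$ has a helper, and $\sum_j\nu_j\le\kappa$.
- $T$ is $4$-rich, and no alternative outside $Y_\kappa$ beats all of $Y_\kappa$.

Condition on the first. By $5$-richness, at least eight members of $G$ form a triangle with $0$ and $1$. For $g+\nu<j$, the probability that $Y_{g+\nu}$ contains no helper of $x_j$ is therefore at most $2^{-8}(7/8)^\nu$.

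Summing this geometric series shows that some $x_j$ lacks a helper with probability at most $1/32$. It also shows that $\mathbb E\nu_j\le1/32$, if we put $\nu_j=0$ when there is no helper. By Markov's inequality, the second condition fails with probability at most $1/16$. The third fails with probability $o(1)$. This proves part 1.

Let $\Sigma$ consist of all words $\alpha\,\pi_\kappa\cdots\pi_{g+1}\,\omega^2$ formed as follows.

- The word $\alpha$ is any word over $A$ of length at most $96$.
- Choose integers $0\le\nu_j<j-g$ with sum at most $\kappa$. Let $z_j=x_{g+\nu_j}$ if $\nu_j>0$, and let $z_j$ be any member of $G$ otherwise.
- The word $\pi_j$ is any word over $\{0,1,z_j,x_j\}$ that contains $x_j$ and has length at most $36$.

There are at most $4^\kappa$ sequences $(\nu_j)$, and then a bounded number of choices for each $\pi_j$. This proves part 2.

Let $T\in E'$. If $u\cdot\sigma=x_j$ with $g<j\le\kappa$, then $x_j$ beats all of $Y_{j-1}$, as in Lemma 4.4. This is impossible because $x_j$ has a helper. A value outside $Y_\kappa$ would beat all of $Y_\kappa$, which is also excluded. This proves part 3.

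If $z_j$ is the first helper of $x_j$, then $x_j$ splits the triangle $\{0,1,z_j\}$. Lemma 4.2, applied to a walk of three triangles, gives an admissible $\pi_j$ that fixes $0$ and $1$. Lemmas 4.2 and 4.3 give an admissible $\alpha$ that sends $(u,v)$ to $(1,0)$. If $uTv$, the resulting $\sigma$ satisfies part 4. If $vTu$, then $u\cdot v\cdot\sigma=v\cdot\sigma$ for every $\sigma$. □

*Proof of Theorem 5.3.* We use only the first $m'=\lfloor m^\delta\rfloor$ alternatives, for a small constant $\delta>0$, and apply Lemma 5.6 to them. Let $r=\binom{m'}2$, and let $e(T)\in\{0,1\}^r$ encode $T[Y_{m'}]$.

Let $\xi(T)$ list the values of all caterpillars $v\cdot\sigma$ and $u\cdot v\cdot\sigma$. Because $\sigma$ ends in $\omega^2$, two facts hold in every tournament:

- An entry outside $G$ beats all of $G$.
- An entry in $G$ had already entered $G$ after the first copy of $\omega$. If $T[G]=G^*$, it is therefore a bit.

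Part 4 of Lemma 5.6 gives formulas $\chi$ of depth $O(\log m')$ with $\chi(\xi(T))=e(T)$ on $E'$. By Barrington's theorem, the function $(K,\xi)\mapsto F_K(\chi(\xi))$ has a program of length $(m')^{O(1)}$.

The shape $S_m$ has $m^{\Omega(1)}$ disjoint subtrees of height $\Omega(\log m)$. For sufficiently small $\delta$, Lemma 5.5 gives a scheme $\Psi$ computing this function such that $S_m$ hosts

$$f_K(T)=\Psi(K,\xi(T))\cdot\omega$$

for every key $K$. The scheme has polynomial size, since it fits in $S_m$. On $E'$ we have $f_K(T)=F_K(e(T))$.

We claim that $f_K(T)$ can be evaluated on *every* tournament without knowing $K$, using at most one call to $F_K$. There are three cases.

1. Some entry of $\xi(T)$ that occurs in $\Psi$ lies outside $G$. Such entries beat every member of $G$. By induction up the scheme, a node has a value outside $G$ exactly when such an entry lies below it, and this value is independent of $K$. We may evaluate the tree with the all-zero key.
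2. All entries occurring in $\Psi$ lie in $G$, and $T[G]\ne G^*$. By Lemma 5.4, the answer is $0\cdot\omega$.
3. All entries occurring in $\Psi$ lie in $G$, and $T[G]=G^*$. These entries are bits. Replace any other entry that is not a bit by $0$, obtaining $\xi'$. The answer is $F_K(\chi(\xi'))$.

Suppose that a polynomial-time learner achieves error $\epsilon_1=\gamma/12$. Given an oracle $O$, run the learner within its time bound, answering its examples and queries as above with $O$ in place of $F_K$. Then draw a fresh $T$. Accept if $T[Y_{m'}]\in E'$ and the hypothesis disagrees with $O(e(T))$. With $\Psi$ hardwired, this is an oracle circuit of size $r^{O(1)}$.

Let $\mu=\Pr[E']\ge\gamma$. If $O=F_K$, the circuit accepts with probability at most $\mu/3+\epsilon_1$. If $O$ is uniformly random, then $e(T)$ has previously been queried with probability $o(1)$, so the circuit accepts with probability at least $\mu/2-o(1)$. Its advantage is at least $\gamma/12-o(1)$, contradicting pseudorandomness. □

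## 6 Discussion

On random tournaments, the three learning rates have simple explanations. With few cherries, only a few alternatives matter, and they can be recognized because they win. With many cherries but bounded thickness, few alternatives matter, but they may be hidden. With unbounded thickness, a tree can store a separate bit for each of a constant fraction of all tournaments.

**Criticisms of our approach.** The upper bounds rely on the independence of pairwise outcomes, which real electorates need not satisfy. The trees in Theorem 4.1 are necessarily enormous, by the sample bound for small trees in [11]. Theorem 5.3 does apply to small trees, but its constant $\epsilon_1$ is extremely small. Our results therefore give an asymptotic counterpart to the experiment in [11], and do not predict the running time of a SAT solver.

**Future work.** One direction is to draw tournaments from the majority relation of random voters. Alternatives then have unequal strengths, and the proof of Lemma 3.2 no longer applies. A second is to determine how far $1/250$ can be raised in Theorem 4.5. Shapes that are equally hard to learn accurately may differ when only weak prediction is required.
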